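# Unique factorization of exponential-polynomial laws and efficient score tests for deconvolution with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution when the laws of the signal and of the noise are both unknown. Call a non-Gaussian density $e^{-P}$ on $\mathbb R^d$ *prime* if the leading form of the polynomial $P$ is positive and nonsingular, and the law does not split into independent blocks of linear coordinates. On the line, every non-Gaussian density $e^{-P}$ is prime. We prove that a convolution of prime laws, an arbitrary compactly supported law and a Gaussian law determines its prime factors up to order and translation. Near a configuration whose largest multiplicity is $m$, the minimax rate for the factors is $n^{-1/(2m)}$. For Gaussian or prime signal and noise, we construct a score test that selects both the degree of the noise and the number of components. Suppose that the noise law is not a translate of the null law and that the two are not both Gaussian. Then the test is consistent against all Gaussian or prime alternatives, and its limiting Pitman efficiency is one in every direction of positive efficient information.

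## 1. Introduction

Recovering a signal $X$ from observations of $Y=X+\varepsilon$ is a basic statistical inverse problem. For a known noise law, estimation and testing are well understood; for testing see Butucea (2007). For an unknown noise law, one must first ask whether the law of $Y$ determines its two components. In general it does not, since probability laws have no unique factorization (Linnik and Ostrovskii, 1977).

Two kinds of restrictions have been used when neither replicates nor a noise sample are available. The first confines the noise to a small parametric family. Sclove and Van Ryzin (1969) treat particular parametric pairs. Matias (2002), Butucea and Matias (2005) and Butucea, Matias and Pouet (2008) allow a nonparametric signal, with Gaussian or stable noise of unknown scale or index. The noise parameter is then estimated at a logarithmic rate. For Gaussian noise this remains so when the signal is bounded (Kotekal, 2024).

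The second kind imposes a qualitative difference between signal and noise. Delaigle and Hall (2016) take symmetric noise and a signal without symmetric components. Meister (2007) takes a bounded signal and a noise whose characteristic function is known near zero. Gassiat, Le Corff and Lehéricy (2022) work in dimension at least two, with two blocks of coordinates that are independent in the noise and dependent in the signal.

Langovoy (2007) brought to deconvolution the data-driven score tests developed by Neyman (1937), Ledwina (1994) and Inglot and Ledwina (1996). For unknown noise, his construction requires nonsingular joint information, sufficiently accurate estimated scores, and a nondegeneracy condition on the alternative. His examples check these for a Gaussian pair. He suggests that the dimension of the noise model could also be selected from the data, given a double identifiability assumption. He also cautions that, outside trivial cases, full information about both signal and noise cannot be recovered.

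In this paper we settle these questions for exponential families with polynomial statistics, the analogues on $\mathbb R^d$ of Neyman's smooth models. For $d\ge2$ we require a nonsingular leading form. We prove that non-Gaussian laws of this kind factor uniquely under convolution, whatever their number and degrees. Uniqueness persists in the presence of an arbitrary bounded summand and a Gaussian summand. In particular, on the line, non-Gaussian exponential-polynomial noise of unknown degree can be estimated at rate $n^{-1/2}$ although the bounded signal is completely unknown. We then obtain a test that selects both dimensions, with no fixed bound on either.

The proof shows that the Laplace transforms are prime elements of a factorial ring of entire functions, which comes from differential Galois theory. For $d=1$ the relevant Galois groups were computed by Katz (1987). We do not compute the groups. We use monodromy to show that their representations are minuscule, and we turn a tensor decomposition into a splitting of the law. This strategy is adapted from work of Krämer and of Lawrence and Sawin on subvarieties of abelian varieties; see Javanpeykar, Krämer, Lehn and Maculan (2022). Related factorization theories are that of Ritt (1927) for exponential sums and the largely conjectural one of Fischler and Rivoal (2025) for $E$-functions.

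Section 2 gives the assumptions, and Section 3 the factorization theorem. Section 4 determines when the Fisher information is singular. Section 5 gives the minimax rates, and Section 6 a selection rule. We construct the test in Section 7 and state its consistency in Section 8. All proofs are in the Appendix.

## 2. Notation and basic assumptions

We observe independent copies $Y_1,\dots,Y_n$ of a random vector $Y\in\mathbb R^d$. The Laplace transform of a law $\mu$ is $\phi_\mu(t)=\int e^{t\cdot x}\mu(dx)$, $t\in\mathbb C^d$. A law is *centred* if its mean is zero.

**Definition 1.** A law is *admissible of degree* $k\ge 2$ if it has a density $e^{-P}$ on a nonzero linear subspace $E\subset\mathbb R^d$, where $P$ is a real polynomial of degree $k$ whose leading form $P_k$ satisfies

⟨**A1**⟩ $P_k>0$ on $E\setminus\{0\}$;

⟨**A2**⟩ $\nabla P_k$ vanishes at no nonzero point of the complexification of $E$.

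The law is *prime* if, in addition, $k\ge4$ and there is no decomposition $E=E'\oplus E''$ into nonzero subspaces with $P(x'+x'')=P'(x')+P''(x'')$.

Degree two means Gaussian. If $P$ splits, both summands are admissible of degree $k$. Hence every non-Gaussian admissible law is a translate of a convolution of centred primes. On the line, every density $e^{-P}$ is Gaussian or prime. In higher dimension, ⟨A2⟩ fails only on a proper algebraic set of leading forms.

**Definition 2.** A law $\nu$ is *residual* if it has all exponential moments and $\phi_\nu=Ue^{w}$, where $U,w$ are entire and $U$ has order at most one.

Every compactly supported law is residual, with $w=0$. So is every infinitely divisible law with all exponential moments, with $U=1$. Convolutions of residual laws are residual.

We identify an admissible density $f=e^{-P}$ on $\mathbb R^d$ with the coefficient vector of $P$. The centred admissible densities of degree $k$ form a real analytic manifold. Its tangent space at $f$ is the space of real polynomials
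$$\mathcal T(f)=\Big\{u:\ \deg u\le k,\ \int uf=0,\ \int xuf=0\Big\}.$$
The prime ones form an open subset $\mathcal P_k$, by Lemma 9 below.

## 3. Identifiability in composite deconvolution

Our main result is the following.

**Theorem 1.** *Let $\mu_1,\dots,\mu_r$ and $\mu'_1,\dots,\mu'_{r'}$ be centred prime laws, where $r,r'\ge0$. Let $\nu,\nu'$ be residual laws. If*
$$\nu*\mu_1*\dots*\mu_r=\nu'*\mu'_1*\dots*\mu'_{r'},$$
*then $r=r'$, $\nu=\nu'$, and the two lists of primes agree up to order.*

**Example 1.** Let $d=1$, and let $\varepsilon$ have a centred density $e^{-P}$ of unknown degree at least four. If $X$ is an arbitrary bounded variable, the law of $Y$ determines the laws of both $X$ and $\varepsilon$. If instead $X$ also has an exponential-polynomial density, the law of $Y$ determines the mean of $X$ and the unordered pair of centred laws.

**Example 2.** Densities proportional to $\exp(-\sum x_i^4-x^TJx)$, with $J$ symmetric, are admissible. The projection $H$ associated with a splitting makes $\operatorname{diag}(x_i^2)H$ symmetric for all $x$, so $H$ is diagonal. The law is therefore prime when the graph of $J$ is connected. Any finite convolution of such primes determines all the interaction matrices.

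**Remark 2.** The order one in Definition 2 cannot be increased. A prime law of degree $k$ has a transform of order $k/(k-1)$, so primes of high degree would become residual. Some condition on the leading form is also necessary. If $f_a(x,y)\propto\exp\{-x^4-(y-x^2)^2/(2a)\}$, then $f_a*f_b$ depends only on $a+b$. We do not know whether ⟨A1⟩ alone suffices.

## 4. Efficient scores

Let $X$ and $\varepsilon$ have admissible densities $f$ and $h$ on $\mathbb R^d$, with $h$ centred. Let both vary with their degrees fixed, keeping the noise centred. The scores of this model are
$$E[u(X)\mid Y]+E[v(\varepsilon)\mid Y],\tag{1}$$
where $v\in\mathcal T(h)$, $\int uf=0$, and the degree of the polynomial $u$ is at most that of $f$.

**Theorem 3.** *The Fisher information at $(f,h)$ is singular if and only if both laws are Gaussian or they have a common centred prime factor.*

Let $\mathcal F$ be the class of Gaussian or prime densities on $\mathbb R^d$. Our null hypothesis is $H_0:f=f_0$, with $f_0\in\mathcal F$. After shifting the data we may assume that $f_0$ is centred. For a centred $h\in\mathcal F$, put $q_h=f_0*h$ and
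$$A_hu=\frac{(uf_0)*h}{q_h},\qquad B_hv=\frac{f_0*(vh)}{q_h}.$$
The *efficient score* $l^*_hu$ of a direction $u\in L^2(f_0)$ is the projection of $A_hu$, in $L^2(q_h)$, onto the orthogonal complement of the constants and $B_h\mathcal T(h)$. The *efficient information* is $I^*_h(u)=\|l^*_hu\|^2$.

List the nonconstant monomials as $u_1,u_2,\dots$. Apply the Gram–Schmidt process to $l_h^*u_1,l_h^*u_2,\dots$, discarding dependent vectors. Denote the resulting orthonormal system by $l^*_1(\cdot\,;h),l^*_2(\cdot\,;h),\dots$.

## 5. Estimation of the factors

Fix $r\ge1$ and degrees $k_1,\dots,k_r$. For $\theta=(P_1,\dots,P_r)\in\prod_i\mathcal P_{k_i}$, let $\phi_\theta$ be the product of the $r$ transforms. The *multiplicity* of $\theta$ is the largest number of times that one density occurs in it. Put
$$D(\theta,\theta')^2=\min_\sigma\sum_i\|P_i-P'_{\sigma(i)}\|^2,\qquad \|F\|_L=\sup_{t\in\mathbb C^d,\ |t|\le L}|F(t)|,$$
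where $\sigma$ runs over permutations and $\|\cdot\|$ is the Euclidean norm of the coefficients. Assume that

⟨**B1**⟩ $\Theta\subset\prod_i\mathcal P_{k_i}$ is compact, and its points have multiplicity at most $m$;

⟨**B2**⟩ $\mathcal N$ is a set of residual laws, compact for locally uniform convergence of transforms on $\mathbb C^d$.

For example, $\mathcal N$ may consist of all laws on a fixed closed ball, convolved with all centred Gaussian laws whose covariance is at most a fixed matrix. We suppose that $Y$ has transform $\phi_\nu\phi_\theta$.

**Theorem 4.** *Assume ⟨B1⟩ and ⟨B2⟩.*

1. *There are $L\ge1$ and $C<\infty$ such that, on $\Theta\times\mathcal N$,*
$$D(\theta,\theta')^m\le C\,\|\phi_\nu\phi_\theta-\phi_{\nu'}\phi_{\theta'}\|_L.\tag{2}$$
2. *Let $\hat\phi_n(t)=n^{-1}\sum_i e^{t\cdot Y_i}$, and let $(\hat\theta,\hat\nu)$ minimize $\|\phi_\nu\phi_\theta-\hat\phi_n\|_L$ over $\Theta\times\mathcal N$. Then*
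$$\sup_{\Theta\times\mathcal N}E\,D(\hat\theta,\theta)=O\big(n^{-1/(2m)}\big).$$
3. *If $\Theta$ contains a neighbourhood of a point of multiplicity $m$, then every estimator has maximal risk at least $cn^{-1/(2m)}$, where $c>0$ does not depend on $n$ or on the estimator. This holds even if $\nu$ is known.*

Thus the nonparametric factor $\nu$ does not affect the rate. The loss caused by repeated factors resembles the loss caused by merging atoms in finite mixtures (Heinrich and Kahn, 2018).

## 6. Selection rule

Let $\mathcal K_j=\Theta_j\times\mathcal N_j$, $j\ge1$, be models as in Section 5, with radii $L_j$ given by Theorem 4. Suppose that the multiplicity is constant on each $\Theta_j$. We also allow $r=0$, with $\phi_\theta=1$ and $L_j=1$.

The tuples of a given multiplicity form a locally closed set. Hence one such sequence covers all numbers of factors, all degrees, and all convolutions of a compactly supported law with a Gaussian law.

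**Definition 3.** The *selected model* is the first $\mathcal K_j$, $j\le n$, for which
$$\min_{\mathcal K_j}\|\phi_\nu\phi_\theta-\hat\phi_n\|_{L_j}\le n^{-1/3}.$$
If there is none, we select $\mathcal K_1$. Let $\hat\theta$ be the estimator of Theorem 4 in the selected model.

**Corollary 5.** *Suppose that the law of $Y$ is fixed and belongs to one of the models. With probability tending to one, the number and the degrees of the prime factors are selected correctly. If $r\ge1$, then $D(\hat\theta,\theta)=O_P(n^{-1/(2m)})$, where $m$ is the true multiplicity.*

**Example 1 (continued).** For a bounded signal, the degree of the noise is found with probability tending to one, and its coefficients are estimated at rate $n^{-1/2}$. No bound on the signal or on the degree has to be known.

## 7. Efficient score test

We return to $H_0$ and assume that

⟨**C1**⟩ the noise density $h\in\mathcal F$ is centred, $h\ne f_0$, and $h$ and $f_0$ are not both Gaussian.

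Apply Definition 3 to models covering $r\le2$ prime densities and all Gaussian residual laws, including degenerate ones. This gives two candidates for the noise.

- If two primes are selected, they are the candidates.
- If one is selected, the other candidate is the centred Gaussian density whose covariance is the sample covariance minus that of the estimated prime.

Take the candidate farther from $f_0$ in $L^1$. Following Le Cam's discretization device, round its coefficients to multiples of $n^{-1/2}$, and then normalize and centre it. Call the result $\hat h$. If no prime is selected, or this recipe does not give a member of $\mathcal F$, we put $T_n=\infty$.

**Definition 4.** Choose a positive increasing penalty $\pi$ with $\sum_KK/\pi(K)<\infty$, for instance $\pi(K)=K^3$. Put
$$W_K=\sum_{j=1}^K\Big\{\frac1{\sqrt n}\sum_{i=1}^nl_j^*(Y_i;\hat h)\Big\}^2.$$
Let $S$ be the smallest maximizer of $W_K-\pi(K)$ over $1\le K\le n$. The test statistic is $T_n=W_S-\pi(S)$.

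Maximized penalized score statistics were used by Aerts, Claeskens and Hart (2000). For independent standard normal $Z_j$ and $\delta\in\ell^2$, put
$$T(\delta)=\sup_K\Big\{\sum_{j\le K}(Z_j+\delta_j)^2-\pi(K)\Big\}.$$
We reject $H_0$ when $T_n$ exceeds the upper $\alpha$-quantile $c_\alpha$ of $T(0)$.

Say that densities $f_n$, not necessarily admissible, have *direction* $u$ if $\sqrt n(\sqrt{f_n}-\sqrt{f_0})\to\frac12u\sqrt{f_0}$ in $L^2$. Call centred admissible densities $h_n$ *local to* $h$ if they have the degree of $h$ and their coefficients differ from those of $h$ by $O(n^{-1/2})$.

Consider any test with asymptotic level $\alpha$ along all such sequences $(f_0,h_n)$. Its limiting power in direction $\lambda u$, $\lambda>0$, is at most
$$P\big(Z_1+\lambda\sqrt{I_h^*(u)}>z_\alpha\big),\tag{3}$$
where $z_\alpha$ is the upper normal quantile. This is the usual Neyman–Pearson bound (van der Vaart, 1998, Chapter 15). It applies even to tests that know $u$ and the degree of $h$.

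**Theorem 6.** *Assume ⟨C1⟩.*

1. *Let $f_n$ have direction $u$, and let $h_n$ be local to $h$. Under $(f_n,h_n)$ we have $T_n\to_dT(\delta)$, where $\delta_j=\langle A_hu,l_j^*(\cdot\,;h)\rangle$ and $\|\delta\|^2=I_h^*(u)$. In particular, the rejection probability under $H_0$ tends to $\alpha$.*
2. *Let $I_h^*(u)>0$ and $0<\beta<1$. Let $\lambda_\alpha$ be the infimum of those $\lambda>0$ for which the limiting power in direction $\lambda u$ is at least $\beta$. Define $\lambda^*_\alpha$ in the same way from the bound (3). Then $\lambda_\alpha/\lambda_\alpha^*\to1$ as $\alpha\to0$.*

Part 2 says that the limiting Pitman efficiency is one.

## 8. Consistency of the test

**Theorem 7.** *Assume ⟨C1⟩. For every signal density $f\in\mathcal F$ with $f\ne f_0$, we have $T_n\to\infty$ in probability.*

**Remark 8.** No test can avoid the two exclusions in ⟨C1⟩. If $h=f_0$, a centred alternative gives the same observations as a null model with signal and noise exchanged. If $h$ and $f_0$ are Gaussian, covariance can be moved from one to the other. Corollary 5 and Theorems 6 and 7 concern fixed laws and, where stated, local perturbations of them. We do not claim uniformity over all degrees.

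## Appendix

Besides textbook facts, we use the following results.

**(a)** An algebraic principal bundle over $\mathbb C^d$ with connected reductive structure group is trivial (Raghunathan, 1978). The same follows for any connected linear algebraic group, because bundles with unipotent structure group over an affine variety are trivial.

**(b)** The coordinate ring of a simply connected semisimple complex group is factorial (Popov, 1974).

**(c)** For a Picard–Vessiot extension of $\mathbb C(t_1,\dots,t_d)$, intermediate differential fields correspond bijectively to closed subgroups of the Galois group (Kolchin, 1952).

**(d)** A system $dy/ds=s^q(C_0+C_1s^{-1}+\cdots)y$, with $q\ge0$ an integer and $C_0$ having distinct eigenvalues, is diagonalized by an invertible matrix of formal power series in $1/s$. Its constant term can be any matrix of eigenvectors of $C_0$ (Wasow, 1965, §11).

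**(e)** If $F\not\equiv0$ is entire of finite order on $\mathbb C^d$, the mean of $\log^+|\partial_jF/F|$ over $|t|=\varrho$ is $O(\log\varrho)$, outside a set of radii of finite measure (Vitter, 1977).

**(f)** A point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set for all small positive parameter values (Łojasiewicz, 1965).

For an admissible law of degree $k$, choose orthonormal coordinates in which $E=\mathbb R^{d'}$. For $u\in\mathbb C[x]=\mathbb C[x_1,\dots,x_{d'}]$ put
$$\psi_u(t)=\int_Eu(x)e^{t\cdot x-P(x)}dx,\qquad \phi=\psi_1.$$
By ⟨A1⟩, for $t\in\mathbb C^d$ and for real $\tau$ not orthogonal to $E$,
$$|\phi(t)|\le Ce^{C|t|^{k/(k-1)}},\qquad \log\phi(s\tau)\asymp s^{k/(k-1)}\quad(s\to+\infty).\tag{4}$$
Together with Jensen's inequality, this gives $\log\phi(t)=o(|t|^2)$ on $\mathbb R^d$ when $k\ge4$. For real $t\in E$, let $\Sigma(t)$ be the Hessian of $\log\phi$ on $E$. It is the covariance matrix of the exponentially tilted law.

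**Lemma 9.** *A non-Gaussian admissible law is prime if and only if every complex matrix $H$ that makes $H\Sigma(t)$ symmetric for all real $t$ is scalar. In a fixed degree, primality is an open condition.*

*Proof.* If the law splits, the projection onto $E'$ along $E''$ is such a matrix and is not scalar. Conversely, suppose that a nonscalar $H$ exists. Taking its real or imaginary part, we may assume that it is real. In coordinates with $\Sigma(0)=I$, it is symmetric and commutes with every $\Sigma(t)$. Hence $\log\phi$ splits additively along an eigenspace of $H$ and its orthogonal complement. The corresponding components are independent, so $P$ splits. Finally, normalizing $H$ to have trace zero and norm one shows that the nonprime laws form a closed set. ∎

Let $\mathbb C[t_1,\dots,t_{d'}]$ act on $\mathbb C[x]$ by $t_j\circ u=u\,\partial_jP-\partial_ju$. Differentiation and integration by parts give
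$$\partial_j\psi_u=\psi_{x_ju},\qquad t_j\psi_u=\psi_{t_j\circ u}.$$
By ⟨A2⟩, the forms $\partial_jP_k$ are a homogeneous system of parameters. Thus $\mathbb C[x]$ is free over $\mathbb C[\nabla P_k]$, with a homogeneous basis $b_1=1,\dots,b_N$, where $N=(k-1)^{d'}$. The leading form of $t^\beta\circ b_l$ is $(\nabla P_k)^\beta b_l$. By induction on the degree, each $u$ has a unique expansion
$$u=\sum_lc_l\circ b_l,\qquad\text{and}\qquad \deg u=\max_l\{(k-1)\deg c_l+\deg b_l\}.\tag{5}$$
Write $x_jb=C_j\circ b$ for the column $b=(b_l)$, and put $C_j=0$ for $j>d'$. Then $\Psi=(\psi_{b_l})$ satisfies $\partial_j\Psi=C_j(t)\Psi$. This polynomial system is integrable, because multiplications by the $x_j$ commute. It therefore has an entire fundamental matrix $M$ with $M(0)=I$. We have $\Psi=Mv_0$ with $v_0=\Psi(0)\ne0$, so $\Psi$ vanishes nowhere.

**Lemma 10.** *Given finitely many admissible laws, there are a group $G=(\mathbb C^*)^a\times G_1\times\dots\times G_b$, with the $G_i$ simple and simply connected, and a holomorphic map $g:\mathbb C^d\to G$, with the following properties.*

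1. *The graph of $g$ is Zariski dense in $\mathbb C^d\times G$, and each $\Gamma_j=(\partial_jg)g^{-1}$ is a polynomial map into the Lie algebra of $G$.*
2. *For each law there are an irreducible representation $\rho$ of $G$ on $V=\mathbb C^N$ and polynomial maps $\xi_u:\mathbb C^d\to V^*$, linear in $u$, such that*
$$\psi_u(t)=\langle\xi_u(t),\rho(g(t))v_0\rangle,\qquad \xi_{t_j\circ u}=t_j\xi_u,\qquad \xi_{x_ju}=\nabla_j\xi_u,$$
*where $\nabla_j=\partial_j+d\rho(\Gamma_j)^T$. The vectors $\xi_{b_l}(t)$ form a basis of $V^*$ for every $t$.*

*Proof.* Let $M$ now be the direct sum of the fundamental matrices. Let $Z$ be the Zariski closure of its graph in $\mathbb C^d\times\prod GL_N$. The ideal of $Z$ is stable under the total derivatives defined by the system. By Taylor's formula, any solution whose graph meets $Z$ lies in $Z$. The fibres therefore satisfy $Z_t=M(t)Z_0$.

If $c\in Z_0$, the graph of $Mc$ lies in $Z$, so $Zc\subset Z$. Thus $Z_0$ is a closed submonoid of an algebraic group, and hence a subgroup. The variety $Z$ is irreducible and biholomorphic to $\mathbb C^d\times Z_0$. So $Z_0$ is connected, and $Z\to\mathbb C^d$ is a principal $Z_0$-bundle.

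By (a), this bundle has a section $Q(t)$, which is a polynomial matrix with polynomial inverse. Then $g=Q^{-1}M$ takes values in $Z_0$ and has dense graph. Moreover, $\Gamma_j=Q^{-1}(C_jQ-\partial_jQ)$ is polynomial. In the block of one law, put $\xi_u=Q^Tc$, with $c$ as in (5). The displayed identities follow by substitution.

Let $W\subset V^*$ be invariant under $Z_0$. The polynomials $u$ with $\xi_u(\mathbb C^{d'})\subset W$ are stable under multiplication by $x_j$ and under $t_j\circ$. They form an ideal of $\mathbb C[x]$ closed under differentiation, which must be zero or everything. Every polynomial map $\mathbb C^{d'}\to V^*$ is the restriction of a unique $\xi_u$. Hence $W=0$ or $W=V^*$.

Thus $Z_0$ has a faithful completely reducible representation, and is reductive. It has a finite cover $G$ of the stated form. Since $\mathbb C^d$ is simply connected, $g$ lifts to $G$. The closure of the lifted graph has full dimension, so that graph is dense. ∎

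By part 1, the substitution $F\mapsto F(t,g(t))$ identifies
$$R=\mathbb C[t]\otimes\mathbb C[G]$$
with a ring of entire functions that is closed under differentiation. By (b), $R$ is factorial. In each argument below, $R$ is built from the finitely many laws involved.

Let $\Omega=\mathbb C((1/s))$. Let $\mathfrak s$ be the image under $d\rho$ of the Lie algebra of $\prod G_i$. Write $u^{\rm top}$ for the leading form of $u$.

**Lemma 11.** *Consider a non-Gaussian law. For $\tau$ in a nonempty open subset of $\mathbb C^{d'}$, the equation $\nabla P_k(x)=\tau$ has $N$ solutions $x^1,\dots,x^N$, and the matrix $(b_l(x^i))$ is invertible. Moreover, some $\Lambda\in\Omega\otimes(\mathfrak s+\mathbb CI)$ has $N$ distinct eigenvalues, with eigenvectors $\ell_i\in\Omega\otimes V$ satisfying*
$$\langle\xi_u(s^{k-1}\tau),\ell_i\rangle=s^{\deg u}\big(u^{\rm top}(x^i)+O(1/s)\big)\qquad(u\ne0).\tag{6}$$
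*Every weight of $V$ pairs with every coroot to $-1$, $0$ or $1$.*

*Proof.* Over a Zariski open set, $\nabla P_k$ is a covering of degree $N$. Its total space is Zariski open in $\mathbb C^{d'}$, hence connected. So monodromy acts transitively on the branches $x^i(\tau)$.

Put $\omega_i=\tau\cdot x^i$. By Euler's identity, $\frac{k-1}k\omega_i=\tau\cdot x^i-P_k(x^i)$, and the gradient of this function is $x^i$. The germs $\omega_i$ are therefore distinct. Suppose that one of them were the midpoint of two others. By transitivity, all of them would be. At a point where their values are distinct, this is impossible for a value of largest modulus. We may thus fix $\tau$, in an open set, such that the $\omega_i$ are distinct and no three form an arithmetic progression.

Restrict the system to $t=s^{k-1}\tau$ and substitute $\Psi=\operatorname{diag}(s^{\deg b_l})y$. By (5),
$$dy/ds=(k-1)s^{k-1}\big(C^0+O(1/s)\big)y,\qquad C^0b(x^i)=\omega_ib(x^i).$$
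The vectors $b(x^i)$ are nonzero and have distinct eigenvalues, so they form a basis. By (d), there is a diagonalizing matrix with columns $y_i=b(x^i)+O(1/s)$. Put $\ell_i=Q^{-1}\operatorname{diag}(s^{\deg b_l})y_i$. Then (6) follows from (5).

Let $\Gamma=(k-1)s^{k-2}\sum_j\tau_j\,d\rho(\Gamma_j(s^{k-1}\tau))$ and $\mathcal D=d/ds-\Gamma$. Diagonalization means that
$$\mathcal D\ell_i=\lambda_i\ell_i,\qquad \lambda_i=-(k-1)s^{k-1}\big(\omega_i+O(1/s)\big).$$
Define $\Lambda$ by $\Lambda\ell_i=\omega_i\ell_i$, and let $E_{il}$ be the matrix units of this basis. Under $[\mathcal D,\cdot\,]$, the space $\operatorname{End}(\Omega\otimes V)$ is the direct sum of the one-dimensional differential modules $\Omega E_{il}$, with multipliers $\lambda_i-\lambda_l$. Two of these are isomorphic only if their multipliers differ by a logarithmic derivative, which is $O(1/s)$. So $[\Lambda,\cdot\,]$ is scalar on each isotypic component, and preserves every differential submodule.

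In particular, it preserves $\Omega\otimes\mathfrak s$, which is a submodule because $\Gamma\in\Omega\otimes(\mathfrak s+\mathbb CI)$. Derivations of a semisimple Lie algebra are inner, and $\mathfrak s$ acts absolutely irreducibly. Hence $\Lambda\in\Omega\otimes(\mathfrak s+\mathbb CI)$.

Over $\overline\Omega$, the operator $\Lambda$ is conjugate to a scalar plus an element of a Cartan subalgebra. Up to a common shift, the $\omega_i$ are thus the values of the weights at one element. If a weight paired with a coroot to at least $2$ in absolute value, its root string would contain three consecutive weights. This would give three of the $\omega_i$ in arithmetic progression. ∎

**Lemma 12.**

1. *Every unit of $R$ has the form $e^{p}$ with $p$ a polynomial. Gaussian transforms are units.*
2. *The transform $\phi$ of a non-Gaussian admissible law divides no nonzero polynomial in $t$. If the law has a centred density $f$ on $\mathbb R^d$, then $\phi$ divides no $\psi_u$ with $0\ne u\in\mathcal T(f)$.*
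3. *The transform of a prime law is a prime element of $R$. Two such transforms are associated only if the laws are translates.*

*Proof.* Choose a coroot $\gamma_i:\mathbb C^*\to G_i$. For $0\ne F\in R$, the function $F(t,c\gamma_i(\zeta)c')$ is a Laurent polynomial in $\zeta$ over the domain $\mathbb C[\mathbb C^d\times G\times G]$. Let $\deg_iF$ be its highest exponent. This degree is additive under multiplication.

A Weyl reflection conjugates $\gamma_i(\zeta)$ to $\gamma_i(\zeta^{-1})$, so the lowest exponent is $-\deg_iF$. Hence $\deg_iF\ge0$. The conjugates of $\gamma_i$ generate $G_i$, so equality holds exactly when $F$ does not depend on the $G_i$ coordinate. Lemma 11 gives $\deg_i\psi_u\le1$.

*Part 1.* All degrees of a unit vanish. It is therefore a constant times a monomial in the coordinates of the torus $(\mathbb C^*)^a$. These coordinates have polynomial logarithmic derivatives, which gives the first claim. For a Gaussian law, $N=1$ and $\xi_1$ is a polynomial without zeros. Hence $\phi$ is a constant times a character.

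*Part 2.* Suppose that $\deg_i\phi=0$. By irreducibility, $G_i$ fixes $v_0$. Being normal, it then acts trivially on $V$. It follows that $\deg_i\psi_u\le\deg_i\phi$ for all $i$. Since $N>1$, it also follows that $\deg_i\phi=1$ for some $i$. This proves the first claim.

If $\psi_u=p\phi$ with $0\ne p\in R$, then all degrees of $p$ vanish. The torus acts on $\psi_u$ and $\phi$ by the same character, so $p\in\mathbb C[t]$. Thus $u=p\circ1$ and $(k-1)\deg p=\deg u\le k$, which makes $p$ affine. For $u\in\mathcal T(f)$, both $\psi_u$ and its gradient vanish at zero. This forces $p=0$, a contradiction.

*Part 3.* By part 2, $\phi$ is not a unit. Let $\phi=\phi'\phi''$. We show in three steps that one of the factors is a unit.

*Step 1: a tensor decomposition.* Since $\deg_i\phi\le1$, at most one factor depends on each $G_i$. Write $\prod G_i=G'\times G''$, with $\phi'$ independent of $G''$ and $\phi''$ independent of $G'$. Both factors are monomials in the torus coordinates, because $\phi$ is. Write $V=V'\otimes V''$ with irreducible representations $\rho',\rho''$, absorbing the torus character into $\rho'$.

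Set the torus coordinates equal to one and fix $t$. The function $\phi(t,\cdot)$ is not identically zero. Fixing $g''$ therefore shows that $\phi'(t,g')=\operatorname{tr}(E'(t)\rho'(g'))$ for some matrix $E'(t)$. By Burnside's theorem, $E'(t)$ is unique and polynomial in $t$. The same holds for $\phi''$, and
$$E'(t)\otimes E''(t)=v_0\,\xi_1(t)^T.$$
Both matrices thus have rank one and constant range. Hence $v_0=v_0'\otimes v_0''$ and $\xi_1=\xi'\otimes\xi''$, with $\xi',\xi''$ polynomial. After adjusting by units,
$$\phi'=\langle\xi',\rho'(g)v_0'\rangle,\qquad \phi''=\langle\xi'',\rho''(g)v_0''\rangle.$$
If $\dim V'=1$, then $\xi'$ is a scalar polynomial without zeros, and $\phi'$ is a unit. The same applies to $V''$. So it suffices to show that one of the two dimensions is one. From now on we restrict $t$ to $\mathbb C^{d'}$.

*Step 2: a degree bound.* Define $a_j\in\mathbb C[x]$ by $\xi_{a_j}=\nabla_j\xi'\otimes\xi''$. Then
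$$\psi_{a_j}=\phi''\partial_j\phi',\qquad \xi_{x_j-a_j}=\xi'\otimes\nabla_j\xi''.$$
The operator of Lemma 11 has the form $\Lambda'\otimes I+I\otimes\Lambda''$ and has simple spectrum. Over $\overline\Omega$, its eigenvectors are therefore proportional to products $\ell'_\alpha\otimes\ell''_\beta$. So we may index them by pairs $i=(\alpha,\beta)$.

On $t=s^{k-1}\tau$, put $[u]_i=\langle\xi_u,\ell_i\rangle/\langle\xi_1,\ell_i\rangle$. Then $[a_j]_i$ depends only on $\alpha$, and $[x_j-a_j]_i$ depends only on $\beta$. Consequently, by (6),
$$[a_j]_{(\alpha,\beta)}-[a_j]_{(\tilde\alpha,\tilde\beta)}=[x_j]_{(\alpha,\beta)}-[x_j]_{(\tilde\alpha,\beta)}=O(s).$$
These differences do not change when $a_j$ is replaced by $u=a_j-p_j\circ1$. Choose the polynomial $p_j$ so that $u$ has least degree.

Suppose that $\deg u\ge2$. By (6), $u^{\rm top}$ takes the same value at all the $x^i$. Write $u^{\rm top}=\sum_lc_l(\nabla P_k)b_l$. Since $(b_l(x^i))$ is invertible, $c_l(\tau)=0$ for $l\ge2$ and all $\tau$ in an open set. Hence $u^{\rm top}=c_1(\nabla P_k)$, and subtracting $c_1\circ1$ lowers the degree. This is a contradiction. Absorbing constants into $p_j$, we obtain a constant matrix $H$ with
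$$a_j=\sum_lH_{jl}x_l+p_j\circ1.\tag{7}$$

*Step 3: the use of primality.* For real $t$, (7) gives $\nabla\phi'/\phi'=H\nabla\log\phi+p(t)$. The left side has a symmetric Jacobian, so $J(t)=H\Sigma(t)-\Sigma(t)H^T$ is a polynomial. As $\lambda\to\infty$, we have $\lambda^{-2}\log\phi(\lambda t)\to0$ locally uniformly. Hence $J(\lambda t)\to0$ in the sense of distributions, and so $J=0$. By Lemma 9, $H=cI$. Now (7) reads
$$(1-c)\,\nabla_j\xi'\otimes\xi''=c\,\xi'\otimes\nabla_j\xi''+p_j\,\xi'\otimes\xi''.$$
If $c\ne0$, then $\nabla_j\xi''\in\mathbb C(t)\xi''$ for all $j$. Every $\xi_u$ is a linear combination of iterated derivatives of $\xi_1$ under the $\nabla_j$, so all of them lie in $V'^*\otimes\mathbb C(t)\xi''$. They span $V^*$, so $\dim V''=1$. If $c=0$, the same argument gives $\dim V'=1$.

Thus $\phi$ is irreducible, and hence prime. Finally, suppose that $\phi=e^p\tilde\phi$ for two prime laws. We may take $p$ real, and then $p=o(|t|^2)$ on $\mathbb R^d$. So $p$ is affine, and the laws are translates. ∎

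Let $\mathcal M$ be the field of quotients of entire functions of order at most one. It contains $\mathbb C(t)$ and is closed under differentiation.

**Lemma 13.** *Let $0\ne F\in\operatorname{Frac}(R)\cap\mathcal M$. Then the transform of a prime law has exponent zero in the factorization of $F$.*

*Proof.* The field $\operatorname{Frac}(R)$ is generated over $\mathbb C(t)$ by the entries of $g$ in a faithful representation. These form a fundamental matrix of a polynomial system, and the constants of the field are $\mathbb C$. So it is a Picard–Vessiot extension. Right translations by $G$ are differential automorphisms with fixed field $\mathbb C(t)$, so $G$ is its Galois group. Let $G_F$ be the stabilizer of $F$. By (c), its fixed field is generated over $\mathbb C(t)$ by $F$ and its derivatives, and so lies in $\mathcal M$.

Suppose that a prime transform $\phi$ occurs in $F$. The group $G_F$ permutes the finitely many prime divisors of $F$. A subgroup of finite index therefore sends $\phi$ to unit multiples of itself. Comparison of torus characters shows that these units are constants. By irreducibility, the subgroup multiplies $v_0$ by the same constants. It thus fixes every ratio $\psi_{b_l}/\phi$, and these ratios are algebraic over $\mathcal M$.

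Clear denominators in their algebraic equations, and let $U\not\equiv0$ be the product of the leading coefficients. Then $U$ has order at most one. Each $U\psi_{b_l}/\phi$ satisfies a monic equation with entire coefficients, so it is entire. Since $\Psi$ vanishes nowhere, $U/\phi$ is entire.

Choose a real $\tau$, not orthogonal to $E$, with $U(s\tau)\not\equiv0$. By (4), $s\mapsto\phi(s\tau)$ has the noninteger order $k/(k-1)$. By Hadamard's theorem, its zeros have exponent of convergence $k/(k-1)>1$. All of them are zeros of $U(s\tau)$, counting multiplicity. This is impossible for a function of order at most one. ∎

*Proof (Theorem 1).* Put $F=\prod_i\phi_{\mu_i}/\prod_j\phi_{\mu'_j}$. In the notation of Definition 2, $F=(U'/U)e^{w'-w}$. By (4), $e^{w'-w}$ is a quotient of entire functions of order at most $4/3$ that do not vanish at zero. Hadamard's theorem, applied on each line through the origin, shows that $w'-w$ is affine. Hence $F\in\mathcal M$.

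By Lemma 12, distinct centred prime laws give nonassociated primes of $R$. By Lemma 13, each of them occurs equally often in the two lists. Cancelling them gives $\phi_\nu=\phi_{\nu'}$. ∎

*Proof (Theorem 3).* By translation, assume that $f$ is centred. The score (1) vanishes exactly when
$$\psi_u\phi_h+\phi_f\psi_v=0,\tag{8}$$
where $\psi_u$ is formed from $f$ and $\psi_v$ from $h$. Taking the gradient at zero gives $u\in\mathcal T(f)$, so the roles of the two laws are symmetric.

Suppose that the laws have no common prime factor and that one of them, say $h$, is not Gaussian. Then $\phi_f$ and $\phi_h$ are coprime, so $\phi_h$ divides $\psi_v$. Lemma 12 gives $v=0$, and then $u=0$.

Conversely, if both laws are Gaussian, opposite changes of their covariances give a zero score. If they have a common prime factor, perturb it in a nonzero centred tangent direction within $f$, and in the opposite direction within $h$. This also gives (8). ∎

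*Proof (Theorem 4).* **Part 1.** We first prove (2) for all pairs near a given $(\theta^0,\nu^0)$. Write $\phi_{\nu^0}=Ue^w$, and let $\phi_i$ be the transforms of the entries of $\theta^0$.

Call $\{a+\zeta b:|\zeta|\le1\}\subset\mathbb C^d$ a *test disc* if $U$ has no zero on it and $\phi_{\theta^0}$ has no zero on its boundary. For each test disc and each $l\ge1$, the function
$$J(\theta)=\oint_{|\zeta|=1}\zeta^l\,d\log\phi_\theta(a+\zeta b)$$
is analytic near $\theta^0$. The ring of analytic germs at $(\theta^0,\theta^0)$ is Noetherian. So finitely many of the differences $J(\theta)-J(\theta')$ generate the ideal generated by all of them. Let $\Delta$ be the sum of their squared moduli.

For $\nu$ near $\nu^0$, the transform $\phi_\nu$ has no zero on these finitely many discs. Replacing $\phi_\theta$ by $\phi_\nu\phi_\theta$ then leaves the integrals unchanged. Cauchy's estimates give, locally and for some $L$,
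$$\Delta^{1/2}\le C\|\phi_\nu\phi_\theta-\phi_{\nu'}\phi_{\theta'}\|_L.$$
It remains to show that $\Delta\ge cD^{2m}$ locally.

Suppose not, and apply (f) to the set $\{(\theta,\theta',\epsilon):\Delta<\epsilon D^{2m}\}$ at $(\theta^0,\theta^0,0)$. We obtain analytic arcs $\theta(s),\theta'(s)$ starting at $\theta^0$, and an integer $p\ge1$, such that
$$D(\theta(s),\theta'(s))\asymp s^p,\qquad J(\theta(s))-J(\theta'(s))=O(s^{mp+1})\quad\text{for every }J.\tag{9}$$
Expand $\log(\phi_{\theta(s)}/\phi_{\theta'(s)})=\sum_{j\ge1}F_js^j$. Each $F_j$ is a polynomial in the ratios $\partial^\beta\phi_i/\phi_i$.

Let $j\le mp$. By (9), $\oint\zeta^{l-1}F_j\,d\zeta=0$ for all $l\ge1$, so $F_j$ has no pole on any test disc. Its polar set is therefore contained in $\{U=0\}$. Otherwise, a small transversal disc through a generic point of a polar component would be a test disc containing a pole.

The poles of $\partial^\beta\phi_i/\phi_i$ have order at most $|\beta|$. So $U^qF_j$ is entire for some integer $q$. By (e), applied to the successive derivatives of the $\phi_i$, the spherical means of $\log^+|U^qF_j|$ are $O(\varrho^{1+\epsilon})$ for each $\epsilon>0$, outside an exceptional set of radii. By subharmonicity, $U^qF_j$ has order at most one. Thus $F_j\in\mathcal M$, and Lemma 13 gives $F_j\in R$. Exponentiating, we obtain a unit $W$ of $R[[s]]$ with
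$$\phi_{\theta(s)}\equiv W\phi_{\theta'(s)}\pmod{s^{mp+1}}.\tag{10}$$

Fix a density $f$ occurring in $\theta^0$, with transform $\phi$. Let $I$ be the set of its positions, so that $|I|\le m$. The completed local ring of $R$ at $\phi$ is $\mathbb K[[\phi]]$ for a field $\mathbb K$. We work in $\mathbb K[[\phi,s]]$. For $i\in I$, the $i$th factor of $\phi_{\theta(s)}$ is congruent to $\phi$ modulo $s$. It is therefore a unit times $\phi-z_i(s)$, with $z_i\in s\mathbb K[[s]]$. The other factors are units. Define $z_i'$ likewise from $\theta'(s)$.

Fix $z\in s\mathbb K[[s]]$ and $p<\gamma<p+1/m$. Give weight $\gamma$ to $\phi-z$ and weight $1$ to $s$. The part of $\phi_{\theta(s)}$ of lowest weight is a monomial of weight at most $m\gamma<mp+1$. Its degree in $\phi-z$ is the number of $i\in I$ with $z_i\equiv z\pmod{s^{p+1}}$. By (10), this number is the same for the $z_i'$. After renumbering within $I$, we thus have $z_i\equiv z_i'\pmod{s^{p+1}}$.

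Suppose that $P_i(s)-P'_i(s)=s^lu+O(s^{l+1})$, with $u\ne0$ and $l\le p$. Then $u\in\mathcal T(f)$, and the two transforms differ by $-s^l\psi_u+O(s^{l+1})$. By Lemma 12, $\psi_u$ is a unit of $\mathbb K[[\phi]]$. On substituting $\phi=z_i(s)$, the difference has exact order $l$ in $s$. But it is also a multiple of $z_i-z_i'$, which is a contradiction.

Doing this for each $f$ gives $D(\theta(s),\theta'(s))=O(s^{p+1})$, contrary to (9). The local inequality follows.

If (2) failed for every $L$ and $C$, take counterexamples with $L=C\to\infty$ and pass to a convergent subsequence. The two limit laws coincide. By Theorem 1, the limit parameters coincide after a permutation. This contradicts the local inequality.

**Part 2.** The supremum of a holomorphic function on a ball is bounded by a constant times its $L^2$ norm on a larger ball. Also, $E|e^{t\cdot Y}|^2$ is locally bounded in $t$, uniformly on $\Theta\times\mathcal N$. Hence
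$$E\|\hat\phi_n-\phi_\nu\phi_\theta\|_L^2\le C/n.\tag{11}$$
Now use (2), the triangle inequality and Jensen's inequality.

**Part 3.** Take an analytic curve $f_x$ of centred prime densities, with nonzero derivative, that passes at $x=0$ through the density repeated $m$ times. For $x\in\mathbb R^m$ near zero, put $q_x=f_{x_1}*\dots*f_{x_m}$.

Each ratio $\partial_x^\beta q_x/q_x$ is the conditional expectation of a polynomial in the summands, so all its moments are locally bounded. Each derivative of $\sqrt{q_x}$ is $\sqrt{q_x}$ times a polynomial in these ratios, and is therefore locally bounded in $L^2$.

Let $a,b\in\mathbb R^m$ list the roots of two real-rooted monic polynomials of degree $m$ that differ by a nonzero constant. All symmetric polynomials of degree less than $m$ agree at $a$ and $b$. Since $q_x$ is symmetric in $x$, Taylor's formula gives
$$\|\sqrt{q_{sa}}-\sqrt{q_{sb}}\|_2=O(s^m).$$
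Convolution with the remaining factors and with $\nu$ does not increase this distance. The two parameters are at $D$-distance of order $s$. Le Cam's two-point bound, with $s$ a small multiple of $n^{-1/(2m)}$, completes the proof. ∎

*Proof (Corollary 5).* Let $\mathcal K_{j_0}$ be the first model containing the true law. By compactness and analyticity, each earlier model is at positive distance from the true transform. By (11), $\mathcal K_{j_0}$ is selected with probability tending to one. By Theorem 1, it has the true number of factors, degrees and multiplicity. Apply Theorem 4. ∎

**Lemma 14.** *Let $h\in\mathcal F$ be centred, with $h\ne f_0$. The system $l^*_j(\cdot\,;h)$ is infinite. Near $h$, within its degree, each $l_j^*(y;\cdot)$ is smooth, and it and its parameter derivatives are locally uniformly bounded by polynomials in $|y|$. Moreover, $A_h(e^{|x|})(y)\le Ce^{C|y|}$.*

*Proof.* A polynomial $u$ with $\int uf_0=0$ has $l^*_hu=0$ exactly when (8) holds with $f=f_0$ and some $v\in\mathcal T(h)$. If $h$ is prime, Lemma 12 gives $v=0$, and so $u=0$. If $h$ is Gaussian, $\psi_v/\phi_h$ runs over the real quadratic forms. The condition then becomes $uf_0=\sum c_{ij}\partial_i\partial_jf_0$, which defines a finite-dimensional space independent of $h$. In both cases, the set of indices retained by the Gram–Schmidt process is infinite and locally constant.

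Let $k$ be the degree of $f_0$. Locally uniformly in $h$, the density $h$ is bounded and $q_h(y)\ge c\exp\{-C(1+|y|)^k\}$. So for $|x|\ge C'(1+|y|)$, the conditional density of $X$ given $Y=y$ is at most $Ce^{-c|x|^k}$. This proves the exponential bound, and shows that conditional moments of $(X,\varepsilon)$ grow polynomially.

Parameter derivatives of conditional moments are polynomials in conditional moments. The projection and Gram–Schmidt coefficients are smooth, because the relevant Gram matrices are smooth and nonsingular. The remaining assertions follow. ∎

*Proof (Theorem 6).* First work under $(f_0,h)$. By ⟨C1⟩, there is at least one prime factor and the multiplicity is one. Corollary 5 shows that $\hat h$ is $\sqrt n$-consistent.

Let $\eta$ be a local coordinate for $h$. Differentiate $\int l_j^*(y;\eta)q_\eta(y)\,dy=0$ and use orthogonality to $B_h\mathcal T(h)$. This gives $E\,\partial_\eta l_j^*=0$. By Lemma 14 and Taylor's formula,
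$$\frac1{\sqrt n}\sum_il_j^*(Y_i;\hat h)=\frac1{\sqrt n}\sum_il_j^*(Y_i;h)+o_P(1).\tag{12}$$

Next we show that $S=O_P(1)$. Let $h'_n$ be a deterministic sequence local to $h$, and compute $W_K$ with $h_n'$ in place of $\hat h$. Under $(f_0,h_n')$ we have $EW_K=K$. Hence, for any $K_n\to\infty$,
$$P\big(W_K\ge\pi(K)-\pi(1)\text{ for some }K>K_n\big)\le\sum_{K>K_n}\frac K{\pi(K)-\pi(1)}\to0.$$
By contiguity, this probability also tends to zero under $(f_0,h)$. Outside an event of arbitrarily small probability, rounding confines $\hat h$ to a bounded number of such deterministic values. Thus $P(S>K_n)\to0$ for every $K_n\to\infty$, as required.

Differentiability in quadratic mean passes from $(X,\varepsilon)$ to $Y$, with scores replaced by their conditional expectations (Bickel et al., 1993, Appendix A.5). Along subsequences, $(f_n,h_n)$ therefore has score $A_hu+B_hv$ for some $v\in\mathcal T(h)$. Tightness of $S$ and (12) persist by contiguity. Le Cam's third lemma now gives $T_n\to_dT(\delta)$.

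The supremum defining $T(\delta)$ is almost surely attained, so its law has no atoms. Polynomials are dense in $L^2(f_0)$, and $l_h^*$ is a contraction. Hence Parseval's identity gives $\|\delta\|^2=I^*_h(u)$. This proves part 1.

For $0<b<1/2$, Chernoff's bound gives
$$P(T(0)>c)\le e^{-bc}\sum_K(1-2b)^{-K/2}e^{-b\pi(K)}.$$
The sum is finite because $\pi(K)/K\to\infty$. So $c_\alpha\le(2+o(1))\log(1/\alpha)$. On the other hand, $\lambda_\alpha^{*2}I_h^*(u)\sim2\log(1/\alpha)$.

Given $\epsilon>0$, choose $K$ with $(1+\epsilon)^2\sum_{j\le K}\delta_j^2>I_h^*(u)$. At $\lambda=(1+\epsilon)\lambda_\alpha^*$, the $K$th term in $T(\lambda\delta)$ exceeds $c_\alpha$ with probability tending to one as $\alpha\to0$. Hence $\limsup\lambda_\alpha/\lambda_\alpha^*\le1$. Part 1 and the bound (3) give $\lambda_\alpha\ge\lambda^*_\alpha$. ∎

*Proof (Theorem 7).* If $f$ and $h$ are both Gaussian, then with probability tending to one no prime is selected, and $T_n=\infty$.

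Otherwise the two candidates converge to $h$ and to the centred version of $f$. The chosen one approaches a limit $h^*\ne f_0$. In case of a tie, the following argument applies to both possible limits. Write $q=f*h=f^**h^*$, where $f^*$ is $f$ or a translate of $h$. Put $q_0=f_0*h^*$, $A=A_{h^*}$ and $B=B_{h^*}$.

It suffices to find $j$ with $\int l_j^*(\cdot\,;h^*)q\ne0$. Indeed, Lemma 14 and the law of large numbers then give $T_n\ge W_j-\pi(j)\to\infty$.

Suppose that all these integrals vanish. Choose $v\in\mathcal T(h^*)$ such that $\int(Bv')q=\int(Bv')(Bv)q_0$ for all $v'\in\mathcal T(h^*)$. Put
$$w=q/q_0-1-Bv.$$
The function $wq_0$ integrates to zero against the constants, against $B\mathcal T(h^*)$ and against every $l_j^*$. It therefore does so against $Au$ for every polynomial $u$. Equivalently, all moments of
$$x\mapsto f_0(x)\int w(y)h^*(y-x)\,dy$$
vanish. By Lemma 14, this function is absolutely integrable against $e^{|x|}$. So it vanishes almost everywhere.

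Multiply it by $f^*/f_0$ and integrate, using Tonelli's theorem for the term $q/q_0$. We obtain $\int q^2/q_0=\int(1+Bv)q<\infty$. Hence $\int wq=0$, and
$$\int w^2q_0=\int wq-\int w(1+Bv)q_0=0.$$
Thus $q=f_0*((1+v)h^*)$, that is,
$$\phi_f\phi_h=\phi_{f^*}\phi_{h^*}=\phi_{f_0}(\phi_{h^*}+\psi_v).\tag{13}$$

If $f_0$ is prime, then $\phi_{f_0}$ divides $\phi_f\phi_h$. Since $h\ne f_0$, Lemma 12 shows that $f$ is a translate of $f_0$. The gradient of (13) at zero shows that $f$ is centred. So $f=f_0$.

If $f_0$ is Gaussian, then $h$ is prime. The density $h^*$ cannot be Gaussian, since $\phi_h$ would then divide a nonzero polynomial. So $h^*$ is prime, and $\phi_{h^*}$ divides $\psi_v$. This gives $v=0$ and $f^*=f_0$. As $h$ is not Gaussian, $f^*=f$, and again $f=f_0$.

Both cases contradict $f\ne f_0$. ∎
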